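\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Claim}[Thm]{Claim}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Seasons in the Weisbuch-Kirman-Herreiner model:\\ when do buyers' preferences follow the calendar?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ellouze and Fernandez have studied the convergence to stationary points in the continuous-time Weisbuch-Kirman-Herreiner model of a fish market with homogeneous buyers and constant parameters. We let the parameters be periodic in time and ask whether the buyers' preferences adopt the period of the market. If the attractiveness of all sellers is modulated by a common seasonal factor, we prove that every trajectory converges to a solution with that period. This holds for any number of sellers and any amplitude of the modulation. The proof rests on a family of invariant cones, one for each seller. If the seasons may differ between sellers, the conclusion fails as soon as there are $N\geq 3$ sellers. Every smooth orientation-preserving diffeomorphism of $\R^{N-1}$ is then approximated, on compact sets and up to a dilation, by the period map of the relative preferences, for a suitable period and suitable attractiveness arbitrarily close to a critical constant. In particular, three almost identical sellers suffice to produce stable subharmonics of any order, or a hyperbolic strange attractor.
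\end{abstract}

\section{Introduction and definitions}
In the model of Weisbuch, Kirman and Herreiner \cite{WKH00}, buyers choose a seller by a logit rule, reinforce their preference by the resulting profit, and gradually forget the past. For homogeneous buyers and constant parameters, Ellouze and Fernandez \cite{EF25} obtain the convergence of almost every trajectory to a stationary point. Their argument is that the ordering of the preferences eventually freezes, after which the differences of preferences obey a cooperative system.

A fish market, however, has a calendar. It opens and closes, and profits depend on the day of the week and on the season. The counterpart of convergence to a stationary point is then \emph{entrainment}: in a market of period $T$, do the preferences become $T$-periodic? We show that they always do when the season is common to all sellers. We also show that, with three sellers or more, arbitrarily small discrepancies between the sellers' seasons can produce any structurally stable local dynamics of an orientation-preserving diffeomorphism, including chaotic attractors. To our knowledge, the question has not been considered for this model. (In \cite{EF23}, attractiveness varies in time, but in another model and through feedback from the sellers.)

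The usual tools do not give entrainment. For constant parameters, the model is an instance of exponential learning in a potential game and has a free energy as a Lyapunov function \cite{CGM15}, but this function need not be monotone when the parameters vary. Cooperativity alone is not enough either. In smooth strongly monotone periodic systems, generic bounded trajectories approach solutions whose period is a multiple of $T$ \cite{PT92}, and stable proper multiples do occur \cite{T92}. Entrainment of all bounded trajectories is known for cooperative or competitive systems that are planar \cite{dMS81,HS83} or tridiagonal \cite{S84,S91,MS19}, whereas here the dimension is arbitrary and the Jacobian matrix is full.

From \cite{S84,S91} we take the plan of finding a quantity that is eventually monotone from one period to the next. From \cite{EF25} we take the ideas of an eventual ordering and of measuring preferences from a reference seller. The new point is that, once the sellers are ordered by the returns they yield, \emph{every} seller can serve as a reference and provides an invariant cone. The estimate behind this is of the diagonal dominance type studied by Lazer \cite{L71}.

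The result on seller-specific seasons is a universality statement in the spirit of Turaev \cite{T15}. Its proof uses the saturation technique of geometric control \cite{J97}; see \cite{AS20,CLT20} for the control of many points at once by a few vector fields. Chaos has been reported in seasonally forced cyclic competition \cite{SZN26}, and replicator dynamics can approximate arbitrary flows when the game and its size are free \cite{AFP21}. Here the number of sellers is fixed, and only their attractiveness is varied.

Section \ref{S-MAIN} states the entrainment theorem and describes the multipliers of the limit solutions. Section \ref{S-ANALYSIS} contains the proofs. Seller-specific seasons are treated in Section \ref{S-UNIV}, and some open questions close the paper.

\paragraph{Definition of the dynamics.}
Let $N\geq 2$ and $[N]=\{1,\dots,N\}$. The vector $\J\in\R^N$ of the preferences for the $N$ sellers evolves according to
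\begin{equation}
\dot J_i=-\gamma(t)J_i+r_i(t,\J),\quad\text{where}\quad r_i(t,\J)=a_i(t)\,p_i(\J)\quad\text{and}\quad p_i(\J)=\frac{e^{J_i}}{\sum_{j=1}^Ne^{J_j}}.
\label{DYN}
\end{equation}
The friction $\gamma$ and the attractiveness $a_i$ are {\bf non-negative, bounded, measurable, $T$-periodic functions with positive mean}. They may vanish on intervals, for instance while the market is closed. We put $\Gamma=\int_0^T\gamma$. The quantity $r_i$ is the expected profit rate that buyers draw from seller $i$; we call it the \emph{return} of $i$.

The right-hand side of \eqref{DYN} is globally Lipschitz in $\J$, so that trajectories exist for all times. They are bounded for $t\geq0$, because the $r_i$ are bounded and $\Gamma>0$.

\paragraph{Considerations about the parameters.}
We say that the market has a \emph{common season} if
\[
a_i(t)=\alpha_i\,s(t),\quad\forall i\in[N],
\]
for some constants $\alpha_i>0$ and some function $s$. No relation between $s$ and $\gamma$ is assumed. Otherwise, the seasons are said to be \emph{seller-specific}.

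Let $\one=(1,\dots,1)$, let $V=\one^\perp$, and let $\Pi$ be the orthogonal projection onto $V$. The probabilities $p_i$ only depend on the \emph{relative preferences} $x=\Pi\J$, which satisfy the closed equation
\begin{equation}
\dot x=-\gamma(t)x+\Pi\big(a(t)\odot p(x)\big),
\label{RED}
\end{equation}
where $\odot$ is the coordinatewise product. The \emph{period map} $P:x(0)\mapsto x(T)$ is a smooth orientation-preserving diffeomorphism of $V$. In the variables $x$ and $m=\frac1N\sum_iJ_i$, the period map of \eqref{DYN} has the form
\begin{equation}
(x,m)\mapsto\big(P(x),\,e^{-\Gamma}m+\psi(x)\big)
\label{SKEW}
\end{equation}
with $\psi$ smooth. The long-term behaviour is therefore determined by $P$.

\section{Convergence to periodic solutions}\label{S-MAIN}
A trajectory is \emph{ordered} on a time interval if
\[
r_1(t,\J(t))\leq r_2(t,\J(t))\leq\dots\leq r_N(t,\J(t))
\]
on that interval. It is \emph{eventually ranked} if, after relabelling the sellers, it is ordered on some half-line $[t_0,+\infty)$. Ties are allowed.

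\begin{Thm}
(i) Every eventually ranked trajectory of \eqref{DYN} satisfies
\[
\sum_{n\geq0}\|\J((n+1)T)-\J(nT)\|<+\infty .
\]
In particular, there is a $T$-periodic solution $\J^\ast$ such that $\J(t)-\J^\ast(t)\to0$ as $t\to+\infty$.

\noindent
(ii) If the market has a common season, then every trajectory is eventually ranked, and hence converges to a $T$-periodic solution.

\noindent
(iii) If $a_1(t)\leq\dots\leq a_N(t)$ for all $t$, the same holds for every trajectory with $J_1(0)\leq\dots\leq J_N(0)$.
\label{MAIN}
\end{Thm}

The limit $\J^\ast$ may depend on the initial condition, as it already does for constant parameters. Statement (iii) covers buyers who enter the market without any preference. Statement (i) says that, whatever the seasons, preferences can only escape the calendar if the sellers' returns overtake each other infinitely often. For constant parameters, every $T$ is a period, and (ii) gives the convergence of all trajectories to stationary points.

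For $N=2$, no assumption is needed: $P$ is then an increasing map of the line with bounded forward orbits, so these orbits converge. We will see in Section \ref{S-UNIV} that an assumption is needed for every $N\geq3$.

The cones used in the proof also locate the Floquet multipliers. Given a $T$-periodic solution $\J^\ast$, define its \emph{mean preferences} by $\bar J_i=\Gamma^{-1}\int_0^T\gamma J^\ast_i$.

\begin{Pro}
(i) Let $\J^\ast$ be an ordered $T$-periodic solution. The eigenvalues of $DP(\Pi\J^\ast(0))$ are real, and they can be labelled so that
\[
e^{\Gamma(\bar J_k-1)}\leq\lambda_k\leq e^{\Gamma(\bar J_{k+1}-1)},\quad\forall k\in[N-1].
\]
Thus $\J^\ast$ is asymptotically stable if all mean preferences are below $1$, and unstable if two of them exceed $1$.

\noindent
(ii) If the market has a common season then, for Lebesgue almost every initial condition, at most one seller has mean preference larger than $1$ in the limit solution.
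\label{FLOQ}
\end{Pro}

Under a common season, (i) applies to every $T$-periodic solution after relabelling. These solutions can therefore undergo neither period-doubling nor Neimark-Sacker bifurcations.

\section{Analysis of the dynamics}\label{S-ANALYSIS}
\subsection{Proof of statements (ii) and (iii) of Theorem \ref{MAIN}}
We show that the trajectories in question are eventually ranked. This adapts the ordering argument of \cite{EF25} from preferences to returns.

Assume a common season and let $\alpha_i\leq\alpha_j$. Put $u=J_j-J_i+\log(\alpha_j/\alpha_i)$, so that $r_j=r_ie^u$. Then
\[
\dot u=-\gamma u+\gamma\log\frac{\alpha_j}{\alpha_i}+r_i(e^u-1)\geq b(t)u,\quad\text{where}\quad b=-\gamma+r_i\int_0^1e^{\theta u}d\theta .
\]
Hence $u\exp(-\int_0^tb)$ is non-decreasing, and the sign of $u$ (negative, zero or positive) is eventually constant. Since this holds for every pair of sellers, the trajectory is eventually ranked.

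Under the assumptions of (iii), $u=J_{i+1}-J_i$ satisfies
\[
\dot u=-\gamma u+p_i(a_{i+1}e^u-a_i)\geq-\gamma u+r_i(e^u-1)
\]
and $u(0)\geq0$. As before, $u$ remains non-negative. Hence $r_i\leq r_{i+1}$ for all $t\geq0$.

\subsection{An invariant cone for each seller}
Let $\J$ and $\J'$ be two trajectories which are ordered on the same interval. For $\theta\in[0,1]$, put
\[
\J^\theta=(1-\theta)\J+\theta\J',\qquad p_i^\theta=p_i(\J^\theta),\qquad r_i^\theta=a_ip_i^\theta .
\]
The number $a_ie^{J_i^\theta}$ is a weighted geometric mean of $a_ie^{J_i}$ and $a_ie^{J'_i}$. Hence $r_1^\theta\leq\dots\leq r_N^\theta$ for all $\theta$. Since $\partial p_i/\partial J_j=p_i(\delta_{ij}-p_j)$, the difference $\J'-\J$ solves the linear equation
\begin{equation}
\dot v_i=-\gamma v_i+\int_0^1r_i^\theta\sum_{j=1}^Np_j^\theta(v_i-v_j)\,d\theta,\quad i\in[N].
\label{LIN}
\end{equation}
This equation leaves the line $\R\one$ invariant. So, along any solution, the quantity $\osc v=\max_iv_i-\min_iv_i$ vanishes either identically or never.

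Let $v$ be any solution of \eqref{LIN}. Choose a reference seller $k$ and put
\[
w_i=(v_i-v_k)\exp\int^t\Big(\gamma-\int_0^1r_k^\theta\,d\theta\Big).
\]
Subtracting the $k$th equation in \eqref{LIN} from the $i$th one gives
\begin{equation}
\dot w_i=\sum_{j=1}^Nc_{ij}(t)(w_i-w_j),\qquad w_k=0,
\label{W}
\end{equation}
where $c_{ij}=\int_0^1(r_i^\theta-r_k^\theta)p_j^\theta\,d\theta$. By the ordering, we have for all $j$
\begin{equation}
c_{ij}\leq0\ \text{ if }i\leq k,\qquad c_{ij}\geq0\ \text{ if }i\geq k.
\label{SIGN}
\end{equation}
In words, each coordinate below $k$ is attracted by an average of all coordinates, and each coordinate above $k$ is repelled by such an average. Accordingly, define
\[
H_k(v)=\max_{i\geq k}|v_i-v_k|,\qquad L_k(v)=\max_{i\leq k}|v_i-v_k|,\qquad\mathcal K_k=\{v\in\R^N:H_k(v)>L_k(v)\}.
\]
Passing from $v$ to $w$ multiplies $H_k$ and $L_k$ by the same positive factor.

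\begin{Lem}
Let $w$ solve \eqref{W} on $[t_0,t_1]$, with bounded measurable coefficients satisfying \eqref{SIGN}. Write $H(t)=H_k(w(t))$ and $L(t)=L_k(w(t))$.

\noindent
(i) If $w(t_0)\in\mathcal K_k$, then $w(t)\in\mathcal K_k$ for all $t\in[t_0,t_1]$.

\noindent
(ii) If $H=L>0$ on $[t_0,t_1]$, then there exist $i<k<j$ such that $w_i$ and $w_j$ are non-zero constants and $c_{ik}=c_{jk}=0$ almost everywhere on $[t_0,t_1]$.
\label{CONE}
\end{Lem}

\begin{proof}
The function $H$ is Lipschitz. For almost every $t$, we have $\dot H=\sigma\dot w_i$ whenever $i\geq k$ and $\sigma=\pm1$ are such that $\sigma w_i(t)=H(t)$. If $H(t)\geq L(t)$, all the numbers $\sigma(w_i-w_j)$ are non-negative. Keeping only the term $j=k$ in \eqref{W}, and arguing in the same way for $L$, we get almost everywhere
\begin{equation}
\dot H\geq c_{ik}H\geq0\ \text{ where }H\geq L,\qquad\dot L\leq c_{i'k}L\leq0\ \text{ where }L\geq H.
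\label{HL}
\end{equation}
Here $i\geq k$ and $i'\leq k$ are indices at which the respective maxima are attained.

Let $C$ be a bound for the sums $\sum_j|c_{ij}|$. Consider an interval on which $H\geq L$. For $i\leq k$ and $\sigma=\pm1$, the function $z=H-\sigma w_i\geq 0$ satisfies there
\begin{equation}
\dot z\geq-\sum_j|c_{ij}|(\sigma w_j-\sigma w_i)\geq-Cz .
\label{Z}
\end{equation}
So if $z$ is positive at some time, it stays positive up to the end of the interval. In particular, if $H(t_0)>L(t_0)$, there is no first time at which $H=L$. This proves (i).

In case (ii), \eqref{HL} shows that $H=L$ is a constant $M>0$. Choose $i<k$ and $\sigma$ with $\sigma w_i(t_1)=M$. Then $z(t_1)=0$, and \eqref{Z} forces $\sigma w_i\equiv M$. Therefore
\[
0=\sigma\dot w_i=\sum_jc_{ij}(M-\sigma w_j)\leq c_{ik}M\leq0,
\]
and $c_{ik}=0$ almost everywhere. Reversing both time and the order of the indices preserves \eqref{W} and \eqref{SIGN}, and yields the index $j>k$.
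\end{proof}

Consecutive cones are linked by the following immediate consequence of the definitions:
\begin{equation}
v_k=v_{k+1}\quad\Longrightarrow\quad H_k(v)=H_{k+1}(v)\ \text{ and }\ L_k(v)=L_{k+1}(v).
\label{LINK}
\end{equation}
In particular, $v_{k+1}-v_k$ does not vanish on $\mathcal K_k\setminus\mathcal K_{k+1}$.

\subsection{Proof of statement (i) of Theorem \ref{MAIN}}
After relabelling the sellers and shifting time by a multiple of $T$, we may assume that $\J$ is ordered on $[0,+\infty)$. So is the trajectory $\J'=\J(\cdot+T)$. Let
\[
v(t)=\J(t+T)-\J(t)\quad\text{and}\quad\omega_n=\osc v(nT).
\]
It suffices to prove that $\sum_n\omega_n<+\infty$. Indeed, the increments of $x(nT)$ are then summable. By \eqref{SKEW} and $e^{-\Gamma}<1$, so are those of $m(nT)$. The limit of $\J(nT)$ is a fixed point of \eqref{SKEW}, and it generates the solution $\J^\ast$.

We may assume that $\osc v$ never vanishes. Then $v(t)\in\mathcal K_1$, whereas $\mathcal K_N$ is empty. Let $k\leq N-1$ be the largest index such that $v$ ever enters $\mathcal K_k$. By Lemma \ref{CONE}(i),
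\begin{equation}
v(t)\in\mathcal K_k\setminus\mathcal K_{k+1}\quad\text{for all large }t.
\label{LAYER}
\end{equation}
Hence $v_{k+1}-v_k$ is eventually non-zero and of constant sign. Define
\[
I=\Big\{i\in[N]:\int_0^{+\infty}|v_i-v_k|\,dt<+\infty\Big\}.
\]
The integral $\int_0^tv=\int_t^{t+T}\J-\int_0^T\J$ is bounded. So $i\in I$ as soon as $v_i-v_k$ is eventually non-negative or eventually non-positive. In particular, $k+1\in I$.

It remains to pass from one difference of coordinates to all of them. The next claim shows that only identical sellers could prevent this.

\begin{Claim}
If $\sum_n\omega_n=+\infty$, then there exists $i<k$ with $i\notin I$ such that $a_i=a_k=a_{k+1}$ almost everywhere. Moreover, $J_{k+1}(nT)-J_k(nT)\to0$ along a subsequence.
\label{TIE}
\end{Claim}

\begin{proof}
The numbers $\beta_n=\sum_{i\in I}\int_{nT}^{(n+1)T}|v_i-v_k|$ are summable. Hence $\beta_n/\omega_n\to0$ along a subsequence. Refining it, we may assume that
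\[
\J(nT)\to\mathbf Y(0)\quad\text{and}\quad\omega_n^{-1}\big(v(nT)-v_k(nT)\one\big)\to v^\ast(0),
\]
where $\osc v^\ast(0)=1$. The trajectory $\mathbf Y$ issued from $\mathbf Y(0)$ is a limit of ordered trajectories, so it is ordered on $[0,+\infty)$. Let $v^\ast$ be the solution issued from $v^\ast(0)$ of the equation \eqref{LIN} associated with the pair $\mathbf Y$, $\mathbf Y(\cdot+T)$. Then $\osc v^\ast$ never vanishes. By continuous dependence, for every $i$,
\[
\omega_n^{-1}(v_i-v_k)(nT+t)\to(v_i^\ast-v_k^\ast)(t)\quad\text{uniformly on }[0,T].
\]
It follows that $v^\ast_i=v^\ast_k$ on $[0,T]$ for every $i\in I$, and in particular for $i=k+1$.

Passing to the limit in \eqref{LAYER} gives $H_k(v^\ast)\geq L_k(v^\ast)$ and $H_{k+1}(v^\ast)\leq L_{k+1}(v^\ast)$. By \eqref{LINK}, we obtain $H_k(v^\ast)=L_k(v^\ast)>0$ on $[0,T]$. Let $i<k<j$ be given by Lemma \ref{CONE}(ii). Since $v^\ast_i\neq v^\ast_k$, we have $i\notin I$.

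The integrands that define $c_{ik}$ and $c_{jk}$ are continuous in $\theta$ and do not change sign, and $p_k^\theta>0$. Thus, for almost every $t\in[0,T]$, we have $r_i^\theta=r_k^\theta=r_j^\theta$ for all $\theta$. By the ordering, $r_{k+1}^\theta$ has the same value. Let $l\in\{i,k+1\}$ and $E=Y_l-Y_k$. Taking $\theta=0$ and $\theta=1$, we see that $l$ and $k$ have equal returns along $\mathbf Y$, almost everywhere on $[0,2T]$. Therefore
\[
\dot E=-\gamma E\quad\text{and}\quad a_le^E=a_k\quad\text{almost everywhere on }[0,2T].
\]
Since $a_k>0$ on a set of positive measure, the second relation gives $E(t+T)=E(t)$ for some $t\in[0,T]$. The first one gives $E(t+T)=e^{-\Gamma}E(t)$. So $E\equiv0$ on $[0,2T]$, and $a_l=a_k$ almost everywhere. The last assertion of the claim follows from $Y_{k+1}(0)=Y_k(0)$.
\end{proof}

Assume now that $\sum_n\omega_n=+\infty$, and let $i$ be given by Claim \ref{TIE}. As the sellers $i$, $k$ and $k+1$ have the same attractiveness, the gaps $D=J_{k+1}-J_k$ and $\tilde D=J_k-J_i$ satisfy
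\[
\dot D=(\rho-\gamma)D,\quad\dot{\tilde D}=(\tilde\rho-\gamma)\tilde D,\quad\text{where}\quad\rho=r_k\int_0^1e^{\theta D}d\theta,\quad\tilde\rho=r_k\int_0^1e^{-\theta\tilde D}d\theta .
\]
These gaps never change sign. The ordering, at a time when $a_i=a_k=a_{k+1}>0$, shows that they are non-negative. Hence $\tilde\rho\leq\rho$.

We know that $D(t+T)-D(t)=v_{k+1}(t)-v_k(t)$ is eventually non-zero and of constant sign. This sign is negative, because $D\geq0$ and $D(nT)\to0$ along a subsequence. Therefore, for all large $t$,
\[
\int_t^{t+T}(\tilde\rho-\gamma)\leq\int_t^{t+T}(\rho-\gamma)<0 .
\]
It follows that $v_k(t)-v_i(t)=\tilde D(t+T)-\tilde D(t)\leq0$ for all large $t$. So $i\in I$, which contradicts Claim \ref{TIE}. Theorem \ref{MAIN} is proved.

\subsection{Proof of Proposition \ref{FLOQ}}
\paragraph{Proof of statement (i).}
The variational equation along $\J^\ast$ is \eqref{LIN} with $\J=\J'=\J^\ast$, namely
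\[
\dot v_i=-\gamma v_i+r_i\sum_jp_j(v_i-v_j).
\]
The matrix $DP(\Pi\J^\ast(0))$ is its monodromy on $\R^N/\R\one$. Put $\mu_k=\exp\int_0^T(r_k-\gamma)$. Integrating \eqref{DYN} over a period gives $\mu_k=e^{\Gamma(\bar J_k-1)}$.

We now regard $r$ and $p$ as given periodic coefficients. By continuity of the spectrum, it suffices to prove that the multipliers are real and interlace the $\mu_k$ when each $r_i$ is replaced by $r_i+i\delta$, with $\delta>0$.

Fix $k$. The monodromy of \eqref{W} is that of the variational equation divided by $\mu_k$. Its coefficients are $c_{ij}=(r_i-r_k)p_j$, and $|c_{ik}|$ is bounded away from $0$ for $i\neq k$. By Lemma \ref{CONE}(i) and \eqref{HL}, a non-zero real solution $w$ either enters $\mathcal K_k$ and grows exponentially, or never enters $\mathcal K_k$ and decays exponentially. So \eqref{W} has no multiplier of modulus $1$.

The same is true when $p$ is replaced by $(1-\tau)p+\tau e_k$, where $\tau\in[0,1]$ and $e_k$ is the $k$th basis vector. For $\tau=1$, the system reads $\dot w_i=(r_i-r_k)w_i$, $i\neq k$, and has $k-1$ multipliers in the unit disk. This number does not depend on $\tau$. Hence the variational equation has exactly $k-1$ multipliers of modulus less than $\mu_k$, and none of modulus $\mu_k$.

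Consequently, each annulus $\mu_k<|z|<\mu_{k+1}$ contains exactly one multiplier $\lambda_k$, which must be real. By the alternative above, the corresponding Floquet solution eventually lies in $\mathcal K_k\setminus\mathcal K_{k+1}$. So $v_{k+1}-v_k$ eventually keeps a strict sign. Since it is multiplied by $\lambda_k$ in each period, we have $\lambda_k>0$. The assertions on stability follow, the remaining multiplier of \eqref{SKEW} being $e^{-\Gamma}$.

\paragraph{Proof of statement (ii).}
Let $\mathcal U$ be the set of fixed points of \eqref{SKEW} that have a multiplier larger than $1$. By the centre-stable manifold theorem \cite[Theorem III.7]{Sh87}, each point of $\mathcal U$ has an open neighbourhood such that the forward orbits contained in it start on a $C^1$ submanifold of positive codimension. Countably many such neighbourhoods cover $\mathcal U$. Since \eqref{SKEW} is a diffeomorphism, the points whose orbit converges to a point of $\mathcal U$ form a null set. We conclude by Theorem \ref{MAIN}(ii) and statement (i).

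\section{Analysis of seller-specific seasons}\label{S-UNIV}
In this section, $N\geq3$ and the friction $\gamma>0$ is constant. We consider attractiveness close to $N\gamma$. This is the value at which the symmetric stationary point of a market of identical sellers loses its linear stability.

\begin{Thm}
Let $N\geq3$, $\gamma>0$ and $\eta\in(0,N\gamma)$. Let $f$ be any orientation-preserving $C^\infty$ diffeomorphism of $V\simeq\R^{N-1}$, and let a compact set $K\subset V$, $\nu\in\N$ and $\delta>0$ be given. Then there exist $\epsilon>0$, $T>0$ and $T$-periodic $C^\infty$ functions $a_1,\dots,a_N$ with $|a_i(t)-N\gamma|\leq\eta$ for all $i$ and $t$, whose period map satisfies
\[
\big\|\epsilon^{-1}P(\epsilon\,\cdot)-f\big\|_{C^\nu(K)}<\delta .
\]
\label{UNIV}
\end{Thm}

The period $T$ and the scale $\epsilon$ are produced by the construction and cannot be prescribed in it. It uses long periods and small variations of the relative preferences.

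\begin{Cor}
Let $N\geq3$, $\gamma>0$ and $\eta\in(0,N\gamma)$. Each of the following occurs for some $T$ and some smooth $T$-periodic attractiveness with $|a_i-N\gamma|\leq\eta$.
\begin{itemize}
\item[(i)] For a prescribed $q\geq2$, equation \eqref{DYN} has an asymptotically stable $qT$-periodic solution which is not $q'T$-periodic for any $q'\in[q-1]$.
\item[(ii)] The map $P$ has a uniformly hyperbolic attractor of positive topological entropy. For almost every initial condition in a non-empty open set, the trajectory of \eqref{DYN} approaches no $qT$-periodic solution, whatever $q\geq1$.
\end{itemize}
\label{CHAOS}
\end{Cor}

\begin{proof}
For (i), apply Theorem \ref{UNIV} with $\nu=1$ to a diffeomorphism with a hyperbolic attracting cycle of least period $q$. The cycle persists for small $\delta$, and it lifts to an attracting cycle of \eqref{SKEW}.

For (ii), take an orientation-preserving diffeomorphism of the plane with a Plykin attractor \cite{P74}, and let $f$ be its product with the contraction $z\mapsto z/2$ of $\R^{N-3}$. A hyperbolic attractor persists, up to conjugacy, under perturbations that are $C^1$-small on a trapping neighbourhood \cite[Chapter 18]{KH95}. Its periodic points are countably many saddles, so their stable manifolds form a null subset of its open basin.
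\end{proof}

The rest of the section proves Theorem \ref{UNIV}. By rescaling time, we assume that $\gamma=1$.

\paragraph{Attainable maps.}
A \emph{schedule} is a piecewise constant function $a$, defined on a bounded time interval, with values in $[N-\eta,N+\eta]^N$. Let $\Phi_a$ be the transition map of \eqref{RED} over that interval.

A smooth map $g$ from an open set $U\subset V$ to $V$ is \emph{attainable} if, for every compact $K\subset U$, every $\nu$ and every $\delta>0$, the following holds: for \emph{all} sufficiently small $\epsilon>0$, there is a schedule $a$ such that $\|\epsilon^{-1}\Phi_a(\epsilon\,\cdot)-g\|_{C^\nu(K)}<\delta$. Since schedules can be concatenated, compositions of attainable maps are attainable. So are their limits, in the $C^\infty$ sense on compact sets.

Let $\mathcal C$ be the set of polynomial vector fields $X$ on $V$ whose time-$t$ map $\phi^t_X$ is attainable, on its domain, for every $t\geq0$. Let $\mathcal L=\mathcal C\cap(-\mathcal C)$.

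\begin{Claim}
(i) Let $X$ be a polynomial field. Suppose that there are attainable maps $g_h$ such that $g_h=\mathrm{Id}+hX+o(h)$ as $h\to0^+$, in $C^\nu(K)$ for every $\nu$ and every compact $K\subset V$. Then $X\in\mathcal C$.

\noindent
(ii) The set $\mathcal C$ is a convex cone, closed under limits of bounded degree. It is invariant under conjugation by every invertible affine map which is attainable together with its inverse. The set $\mathcal L$ is a Lie algebra.
\label{SAT}
\end{Claim}

\begin{proof}
The maps $g_h$ form a consistent one-step scheme for $X$, and the same is true of their prolongations to $\nu$-jets. By the convergence theorem for such schemes, the iterates $(g_{t/n})^n$ converge to $\phi_X^t$ in $C^\nu$, on compact subsets of its domain. This proves (i).

Sums are obtained from (i) with $g_h=\phi_X^h\circ\phi_Y^h$, and brackets with $g_h=\phi_{-Y}^{\sqrt h}\circ\phi_{-X}^{\sqrt h}\circ\phi_Y^{\sqrt h}\circ\phi_X^{\sqrt h}$. The other assertions follow from the stability of attainable maps under composition and limits.
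\end{proof}

\paragraph{Affine maps.}
Let $Q(y)=\frac12\Pi(y\odot y)$. This field is non-zero because $N\geq3$.

\begin{Claim}
The field $Q$ belongs to $\mathcal C$ and has zero divergence. All affine fields belong to $\mathcal L$, and all orientation-preserving affine maps are attainable.
\label{AFF}
\end{Claim}

\begin{proof}
For $x\in V$, we have $Np(x)=\one+x+Q(x)+O(|x|^3)$. Given $\mu\in\R$ and $u\in V$, the constant attractiveness
\[
a=N\big((1+\epsilon\mu)\one+\epsilon^2u\big)
\]
is a schedule for small $\epsilon$. With $x=\epsilon y$ and $\tau=\epsilon t$, equation \eqref{RED} becomes
\[
\frac{dy}{d\tau}=Q(y)+\mu y+u+O(\epsilon),
\]
in every $C^\nu$ norm on compact sets. Hence $Q+\mu y+u\in\mathcal C$. Replace $(\mu,u)$ by $(\mu,u)/h$, multiply by $h$ and let $h\to0^+$. We find that the fields $\mu y+u$ belong to $\mathcal L$. In particular, translations are attainable.

For $c\in\R^N$, let $A_c$ be the linear field $y\mapsto\Pi(c\odot y)$ on $V$. For $c\in V$, conjugation by a translation shows that $\mathcal C$ contains
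\[
h\big(Q(\cdot+c/h)-Q(c/h)\big)=hQ+A_c .
\]
Letting $h\to0^+$, and noting that $A_\one=\mathrm{Id}$, we get $A_c\in\mathcal L$ for all $c\in\R^N$.

Put $\xi_i=\Pi e_i$. Then $A_{e_i}=\xi_i\xi_i^\top$, and $\langle\xi_i,\xi_j\rangle=-1/N$ for $i\neq j$. So
\[
A_{e_i}A_{e_j}-A_{e_j}A_{e_i}=-\tfrac1N\big(\xi_i\xi_j^\top-\xi_j\xi_i^\top\big).
\]
The $\xi_i$ span $V$, so these commutators span the skew-symmetric endomorphisms of $V$. Thus rotations are attainable. The conjugates of $\xi_1\xi_1^\top$ by rotations span the symmetric endomorphisms. So $\mathcal L$ contains all affine fields, and their flows generate the group of orientation-preserving affine maps.

Finally, $\dv Q(y)=\operatorname{tr}A_y=(1-\frac1N)\sum_iy_i=0$.
\end{proof}

\paragraph{Distortion of volumes.}
The maps obtained so far have constant Jacobian determinant. To go further, we let the preferences leave the scale $\epsilon$ and then come back.

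\begin{Claim}
The cone $\mathcal C$ contains a homogeneous quadratic field whose divergence is not identically zero.
\label{DIV}
\end{Claim}

\begin{proof}
Let $\kappa=\eta/N\in(0,1)$. Let $X_\pm$ be the field of \eqref{RED} for $a=N(1\pm\kappa)\one$, and let $\phi_\pm^t$ be its flow. Then $X_\pm(0)=0$ and $DX_\pm(0)=\pm\kappa\,\mathrm{Id}$. Moreover,
\begin{equation}
\dv X_\pm(x)=\pm\kappa(N-1)-N(1\pm\kappa)\,\zeta(x),\quad\text{where}\quad\zeta(x)=\sum_ip_i(x)^2-\frac1N .
\label{DIVX}
\end{equation}
We have $\zeta(0)=0$, and $\zeta(x)>0$ for $x\in V\setminus\{0\}$.

The fields $X_\pm$ are analytic, and their eigenvalues at $0$ are non-resonant and of one sign. By Poincar\'e's linearisation theorem \cite[Chapter 5]{A88}, there are analytic embeddings $E_\pm$ of a ball centred at $0$, which fix $0$ and are tangent to the identity there, such that $\phi^t_\pm(E_\pm(y))=E_\pm(e^{\pm\kappa t}y)$ as long as $y$ and $e^{\pm\kappa t}y$ lie in the ball. Let $G=E_-^{-1}\circ E_+$, defined on a smaller ball $U$ centred at $0$.

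Take $t=\kappa^{-1}\log(1/\epsilon)$. For $y$ and $x$ in fixed neighbourhoods of $0$, and $\epsilon$ small, we have
\[
\phi_+^t(\epsilon y)=E_+\big(\epsilon^{-1}E_+^{-1}(\epsilon y)\big)\quad\text{and}\quad\epsilon^{-1}\phi_-^t(x)=\epsilon^{-1}E_-\big(\epsilon E_-^{-1}(x)\big).
\]
As $\epsilon\to0$, these maps converge with all derivatives to $E_+$ and $E_-^{-1}$ respectively. Hence $\epsilon^{-1}\phi_-^t\circ\phi_+^t(\epsilon\,\cdot)\to G$ in $C^\infty$ on compact subsets of $U$, and $G$ is attainable.

In Liouville's formula for $\phi_-^t\circ\phi_+^t$, the constant terms of \eqref{DIVX} cancel and the other terms are non-positive. In the limit, we get $\det DG(0)=1$ and, for $y\in U\setminus\{0\}$,
\[
\log\det DG(y)\leq-N(1-\kappa)\int_0^1\zeta\big(\phi_-^\tau(E_+(y))\big)\,d\tau<0 .
\]
So there is a point $y_0\in U$ at which the differential of $\log\det DG$ is not zero. By Claim \ref{AFF}, the maps
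\[
g_h(y)=h^{-1}DG(y_0)^{-1}\big(G(y_0+hy)-G(y_0)\big)=y+hB(y)+O(h^2)
\]
are attainable, where $B(y)=\frac12DG(y_0)^{-1}D^2G(y_0)(y,y)$. By Claim \ref{SAT}(i), $B\in\mathcal C$. The divergence of $B$ is the differential of $\log\det DG$ at $y_0$, which is a non-zero linear form.
\end{proof}

\paragraph{Polynomial fields.}
Let $\mathcal P_d$ be the space of homogeneous polynomial fields of degree $d\geq 2$ on $V$. We use a classical consequence of Pieri's formula \cite[\S15.3]{FH91}: the kernel and the image of the divergence on $\mathcal P_d$ are irreducible representations of $SL(V)$. Therefore, an $SL(V)$-invariant subspace of $\mathcal P_d$ is all of $\mathcal P_d$ as soon as it contains a non-zero divergence-free field and a field with non-zero divergence.

\begin{Claim}
Every polynomial field on $V$ belongs to $\mathcal L$.
\label{POLY}
\end{Claim}

\begin{proof}
We first show that $\mathcal C\cap\mathcal P_2\subset\mathcal L$. Let $X\in\mathcal C\cap\mathcal P_2$, and let $\bar X$ be the average of its conjugates over $SO(V)$. The field $\bar X$ is even and commutes with rotations. Given $y$, let $R$ be the rotation by $\pi$ in a plane containing $y$ and $\bar X(y)$. Then
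\[
\bar X(y)=\bar X(Ry)=R\bar X(y)=-\bar X(y),
\]
so $\bar X=0$. A linear form which is non-negative on the $SO(V)$-orbit of $X$ thus has zero average on it, and must vanish on it. By separation, the convex cone generated by this orbit is its whole linear span. Hence $-X\in\mathcal C$.

Each $\mathcal L\cap\mathcal P_d$ is an $SL(V)$-invariant subspace. For $d=2$, it contains $Q$ and the field of Claim \ref{DIV}, so $\mathcal P_2\subset\mathcal L$. Assume that $\mathcal P_d\subset\mathcal L$, and let $z_1,\dots,z_{N-1}$ be linear coordinates on $V$. Then $\mathcal L$ contains
\[
[z_1^2\partial_1,z_1^d\partial_2]=d\,z_1^{d+1}\partial_2\quad\text{and}\quad[z_1^d\partial_2,z_2^2\partial_2]=2z_1^dz_2\,\partial_2 .
\]
The first field is divergence-free and the second is not. Hence $\mathcal P_{d+1}\subset\mathcal L$. The claim follows by induction, together with Claim \ref{AFF}.
\end{proof}

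\paragraph{End of the proof of Theorem \ref{UNIV}.}
Write $f=A\circ f_1$, where $A$ is affine and orientation-preserving, $f_1(0)=0$ and $Df_1(0)=\mathrm{Id}$. The diffeomorphisms $f_\tau(y)=f_1(\tau y)/\tau$, completed by $f_0=\mathrm{Id}$, form a smooth isotopy for $\tau\in[0,1]$. It is generated by the smooth time-dependent field $(\partial_\tau f_\tau)\circ f_\tau^{-1}$.

On any compact set and in any $C^\nu$ norm, this field can be approximated, uniformly in $\tau$, by fields that are piecewise constant in $\tau$ and polynomial in $y$. So $f_1$ is a limit of compositions of flows of polynomial fields. By Claim \ref{POLY}, $f_1$ is attainable, and so is $f$.

Fix $\epsilon$ and a schedule on $[0,T]$ that achieve the required strict inequality. Extend the schedule $T$-periodically and convolve it with a narrow smooth probability kernel. Its values remain in $[N-\eta,N+\eta]^N$, and it changes arbitrarily little in $L^1(0,T)$. By Gronwall's inequality, the transition map changes arbitrarily little in $C^\nu(\epsilon K)$. Theorem \ref{UNIV} is proved.

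\section{Conclusion}
A season shared by all sellers, however strong, always imposes its period on the preferences of homogeneous buyers. With three sellers or more, seasons that differ very slightly near the critical attractiveness can instead produce stable subharmonics or chaos. By Theorem \ref{MAIN}(i), the latter behaviours require that the sellers' returns keep overtaking each other.

One intermediate case is left open. When the seasons are seller-specific but the ranking of the $a_i(t)$ never changes, Theorem \ref{MAIN}(iii) only covers initial preferences that agree with this ranking. We do not know whether buyers who start out loyal to an inferior seller must also be entrained.

Finally, Lemma \ref{CONE} and the eventual ranking of returns under a common season do not use periodicity. They could serve to study a common season with several incommensurate frequencies, such as those of the week and of the tides.

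\end{document}
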